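# On Convergence to Periodic Solutions without Strict Contraction with Applications to Entrainment

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies $T$-periodic systems whose Jacobian has logarithmic norm at most $p(t)$ on a closed convex set, where $p$ is $T$-periodic. Karafyllis and Krstic proved convergence to a $T$-periodic solution when the mean of $p$ is negative. We allow zero mean and show that the outcome then depends on the norm. Every bounded solution that remains in the set converges to a $T$-periodic solution if the norm is polyhedral, is a weighted $q$-norm with $q\ne2$, or is generic in the sense of Baire. No invariance or order structure is needed. In dimension at least two, the conclusion fails for every $C^3$ norm with a positively curved unit sphere. For an arbitrary norm and a positively invariant set, we give a necessary and sufficient condition for convergence in terms of Floquet multipliers. The first result is also extended to almost periodic systems for which $p$ is almost periodic with a bounded primitive.

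## 1. Introduction

A periodically forced system is said to entrain when its solutions settle to oscillations with the period of the forcing. Bounded solutions of scalar equations always do so, by a theorem of Massera [14]. In higher dimensions, entrainment is usually derived from a contraction property (see for instance [13, 16]).

Recently, Karafyllis and Krstic [9, Theorem 2] showed that contraction is needed only on average, and only on a compact convex set that traps the solutions. They assume that the logarithmic norm of the Jacobian is bounded on this set by a $T$-periodic function $p$ with $\int_0^Tp(s)ds<0$. In [10] they extended the result to almost periodic systems, under assumptions that include $\int_0^{+\infty}p(s)ds=-\infty$ (in our sign convention). Systems with a continuum of periodic solutions, which arise from conservation laws or dead zones, cannot meet such conditions.

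The present paper deals with the condition $\int_0^Tp(s)ds\le0$ on a closed convex set. There are three main results:

1) Theorem 1 proves that bounded solutions remaining in the set converge to $T$-periodic solutions, provided that the norm has a geometric property that we call the half-space property.
2) Theorem 2 verifies this property for polyhedral norms, for weighted $q$-norms with $q\neq2$, and for generic norms. It also constructs subharmonic solutions for every positively curved $C^3$ norm in dimension at least two.
3) Theorem 3 decides convergence for an arbitrary norm, by means of Floquet multipliers, when the set is positively invariant.

Theorems 1 and 2 together contain Theorem 2 of [9], whatever norm is used there.

The closest earlier work is of three kinds. First, bounded orbits of nonexpansive maps converge to periodic orbits when the norm is polyhedral (see [12]). The same holds for nonexpansive self-maps of a finite-dimensional strictly convex space with no 1-complemented Euclidean plane [11]. For a return map, these results give a limit whose period is some multiple of $T$. Our question is whether this multiple is one.

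Second, entrainment without strict contraction is known under additional structure. Cooperative systems that conserve the sum of the states are treated in [15, 18]. Systems with a periodic solution that meets a region of strict contraction are treated in [2], and a related spectral condition for maps is given in [1].

Third, time-invariant nonexpansive systems are studied in [5, 8]. Theorem 2 shows that periodic systems behave differently from these, already in the plane.

The paper is organized as follows. The main results are stated in Section 2. They are applied to time-invariant systems in Section 3, and Section 4 treats entrainment to almost periodic inputs. Section 5 contains the proofs and Section 6 lists some open questions.

**Notation.** The following conventions are used.

* $|\cdot|$ is a norm of $\mathbb R^n$ and $\|\cdot\|$ is the induced matrix norm. The logarithmic norm is $\mu(A):=\lim_{h\to0^+}(\|I+hA\|-1)/h$. The quotient is non-decreasing in $h$, the function $\mu$ is convex, and $\mu(A+cI)=\mu(A)+c$.
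* $|\cdot|_q$ is the usual $q$-norm, $1\le q\le\infty$. A weighted $q$-norm has the form $|Lx|_q$ with $L$ invertible. A norm is polyhedral if its unit ball is a polytope. It is of class $C^k$ if it is so on $\mathbb R^n\setminus\{0\}$.
* $\mathcal N$ is the set of all norms of $\mathbb R^n$, with the complete metric $\max_{x\ne0}|\ln(N(x)/N'(x))|$ for $N,N'\in\mathcal N$.
* A unit functional is a linear map $\ell:\mathbb R^n\to\mathbb R$ with $\max_{|x|\le1}\ell(x)=1$.
* A map $P$ is nonexpansive if $|Px-Py|\le|x-y|$ on its domain. A solution $x$ converges to a solution $x^*$ if $|x(t)-x^*(t)|\to0$ as $t\to+\infty$.

## 2. Main Results

Consider the system

$$\dot x(t)=f(t,x(t)),\qquad x(t)\in\mathbb R^n \tag{2.1}$$

where $f$ and its Jacobian $Df$ with respect to the state are continuous on $\mathbb R\times\mathbb R^n$. The solution with $x(t_0)=x_0$ is denoted by $\varphi(t,t_0,x_0)$. We use the following assumption.

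**(H)** *The map $f$ is $T$-periodic in $t$. There exist a closed convex set $C\subseteq\mathbb R^n$ and a continuous $T$-periodic function $p$ with $\int_0^Tp(s)ds\le0$ such that*

$$\mu(Df(t,z))\le p(t)\quad\text{for all }t\in\mathbb R,\ z\in C \tag{2.2}$$

Put $\rho(t):=\int_0^tp(s)ds$. If two solutions $x,y$ lie in $C$ on an interval, then $v:=e^{-\rho}(y-x)$ satisfies there

$$\dot v=A(t)v,\qquad \mu(A(t))\le0 \tag{2.3}$$

with $A(t)=\int_0^1Df\big(t,x(t)+\lambda(y(t)-x(t))\big)d\lambda-p(t)I$. The inequality follows from the convexity of $\mu$ and $C$. We recall two classical facts.

**Fact I** (Coppel's inequality, see [3]): If $A$ is locally bounded and measurable and (2.3) holds almost everywhere, then $|v(t)|$ is non-increasing.

**Fact II** (see [7]): A map of a compact metric space into itself is a surjective isometry if it decreases no distance, or if it is onto and increases no distance. Every point is then a limit point of its own forward orbit.

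The key notion concerns the case of equality in Fact I.

**Definition 1:** *A lossless path is a Lipschitz function $v$ on an interval such that $|v(t)|$ is a positive constant and (2.3) holds almost everywhere for some bounded measurable $A$. The norm has the half-space property if, for every lossless path $v$ on a compact interval, there is a linear functional $\ell$ with $\ell(v(t))>0$ on the whole interval.*

**Theorem 1:** *Suppose that (H) holds for a norm with the half-space property. Let $x$ be a solution of (2.1) that is bounded and lies in $C$ on some interval $[\tau,+\infty)$. Then $x$ converges to a $T$-periodic solution with values in $C$.*

The next result identifies norms to which Theorem 1 applies, and norms for which its conclusion is false.

**Theorem 2:** *The half-space property holds for:*

*(a) every polyhedral norm;*

*(b) every weighted $q$-norm with $1\le q\le\infty$, $q\ne2$;*

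*(c) every $C^2$ norm of $\mathbb R^2$ whose unit circle has a point of zero curvature;*

*(d) every norm in a dense $G_\delta$ subset of $\mathcal N$.*

*In the opposite direction:*

*(e) Let $n\ge2$. Suppose that the norm is $C^3$ and that its Hessian has rank $n-1$ at every non-zero point of some two-dimensional subspace. Then for every $T>0$ there exists a $T$-periodic $C^1$ matrix function $A$ with $\mu(A(t))\le0$ such that $\dot x=A(t)x$ has a non-zero solution with $x(t+T)=-x(t)$.*

The rank condition in (e) says that the unit sphere has positive Gaussian curvature along one central plane section. Two exact classifications follow:

1) For $n\ge2$, the conclusion of Theorem 1 is valid for a weighted $q$-norm if and only if $q\ne2$.
2) For $n=2$, it is valid for a $C^3$ norm if and only if the unit circle has a point of zero curvature.

For example, consider the planar norm $|x|_4+\varepsilon|x|_2$. The conclusion is valid for $\varepsilon=0$ and false for every $\varepsilon>0$. None of these norms is Euclidean, so bounded solutions of *time-invariant* systems that are nonexpansive in them converge to equilibria [5, Lemma 18].

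We next explain why Theorem 2 of [9] is a special case. Let $C$ be compact and let $\int_0^Tp(s)ds<0$, with an arbitrary norm. Choose $\varepsilon>0$ so that $p+2\varepsilon$ has negative mean. The matrices $J=Df(t,z)$, $z\in C$, form a compact set. By Dini's theorem there is $h>0$ with $(\|I+hJ\|-1)/h\le\mu(J)+\varepsilon$ for all of them. Take a polyhedral norm with $|x|\le|x|'\le(1+\eta)|x|$. For small $\eta$, its logarithmic norm satisfies

$$\mu'(J)\le\frac{(1+\eta)\|I+hJ\|-1}{h}\le p(t)+2\varepsilon$$

Thus Theorem 1 applies to every solution trapped by $C$. Since the mean of $p$ is negative, Fact I shows that there is at most one $T$-periodic solution in $C$.

At zero mean, uniqueness and exponential convergence are lost, as $\dot x=0$ and $\dot x=-x^3$ show. A positive mean cannot be allowed for any norm when $n\ge2$. Indeed, a slow rotation has arbitrarily small logarithmic norm, and its non-constant solutions do not converge to $T$-periodic ones.

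We turn to arbitrary norms. The Floquet multipliers of a $T$-periodic solution $x^*$ are the eigenvalues of $\frac{\partial\varphi}{\partial x_0}(T,0,x^*(0))$. Let $\Lambda$ be the set of all $\lambda\neq1$ of modulus one that are Floquet multipliers of some $T$-periodic solution with values in $C$.

**Theorem 3:** *Suppose that (H) holds for an arbitrary norm and that $C$ is positively invariant. A bounded solution $x:[0,+\infty)\to C$ converges to a $T$-periodic solution if and only if*

$$\lim_{m\to\infty}\frac1m\sum_{k=0}^{m-1}\lambda^{-k}x(kT)=0\quad\text{for every }\lambda\in\Lambda \tag{2.4}$$

*In particular, if $\Lambda=\varnothing$ then every bounded solution in $C$ converges to a $T$-periodic solution.*

The criteria in [1, Theorem 6.8] and [2] lead to a unique, exponentially stable limit. Theorem 3 allows the multiplier $1$ with any multiplicity, and hence continua of periodic solutions. For strictly convex norms, the limiting dynamics of nonexpansive systems are known to be affine [5, 11], which makes a spectral criterion natural. The proof of Theorem 3 uses no such structure.

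It follows that, on positively invariant sets, linear systems decide whether a norm guarantees entrainment.

**Corollary 1:** *For every norm and every $T>0$, the following statements are equivalent.*

*(i) Whenever (H) holds with a positively invariant set $C$, every bounded solution in $C$ converges to a $T$-periodic solution.*

*(ii) No system $\dot x=A(t)x$, with $A$ continuous, $T$-periodic and $\mu(A(t))\le0$, has a Floquet multiplier of modulus one other than $1$.*

**Example 1:** Take $T=1$ and consider

$$\dot x_1=-x_2,\qquad\dot x_2=x_1,\qquad\dot x_3=-x_3+\tfrac12(x_1^2+x_2^2-1)$$

Let $|x|=\max\big(\sqrt{x_1^2+x_2^2},|x_3|\big)$ and $C=\{x:x_1^2+x_2^2\le1,\ |x_3|\le1/4\}$. On $C$ we have $\|I+hDf\|\le\sqrt{1+h^2}$ for $0<h<1$, so (H) holds with $p=0$. The solution $(\cos t,\sin t,0)$ stays in $C$. However, the only $1$-periodic solution is the equilibrium $(0,0,-1/2)$, which lies outside $C$. Hence invariance cannot be omitted from Theorem 3. Moreover, without a condition on the norm, even the existence statement in Theorem 1 is false. ◁

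## 3. Applications to Time-Invariant Systems

Theorem 3 gives a convergence test for the system

$$\dot x=f(x),\qquad f\in C^1(\mathbb R^n;\mathbb R^n) \tag{3.1}$$

**Corollary 2:** *Suppose that, for some norm, $\mu(Df(z))\le0$ on a closed, convex, positively invariant set $C$. Suppose also that $Df$ has no non-zero purely imaginary eigenvalue at any equilibrium in $C$. Then every bounded solution in $C$ converges to an equilibrium.*

The norm is arbitrary and zero eigenvalues are allowed. Next, consider the cascade of (3.1) with

$$\dot y=g(x,y),\qquad g\in C^1(\mathbb R^n\times\mathbb R^m;\mathbb R^m) \tag{3.2}$$

The case $m=1$ is treated in [9, Theorem 3], where no contraction condition is needed. Theorem 1 gives a counterpart for every $m$.

**Corollary 3:** *Let $(x,y)$ be a bounded solution of (3.1), (3.2) on $[0,+\infty)$, with $y(t)$ in a closed convex set $C$ for large $t$. Suppose that the omega limit set of $x$ contains the orbit of a $T$-periodic solution $x^*$. Suppose also that $(t,z)\mapsto g(x^*(t),z)$ satisfies (H) on $C$ for a norm with the half-space property. Then the omega limit set of $(x,y)$ contains a $T$-periodic orbit.*

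## 4. Applications to Entrainment

Inputs composed of several independent oscillations are almost periodic. We use almost periodicity in the sense of Bohr and refer to [6] for its standard properties.

**Theorem 4:** *Let $C$ be compact and convex. Let $f$ be almost periodic in $t$ uniformly on $C$, with $Df$ bounded on $\mathbb R\times C$. Suppose that (2.2) holds for a norm with the half-space property and for an almost periodic function $p$ with bounded primitive. Then every solution that lies in $C$ for all large $t$ converges to an almost periodic solution $x^*:\mathbb R\to C$. Moreover, if $f(\cdot+s_j,\cdot)\to f$ uniformly on $\mathbb R\times C$, then $x^*(\cdot+s_j)\to x^*$ uniformly on $\mathbb R$.*

The last statement means that the frequency module of $x^*$ is contained in that of $f$. A bounded primitive is incompatible with the assumptions of [10, Theorem 1]. On the other hand, that theorem allows every norm and does not require $p$ to be almost periodic.

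**Example 2:** Consider the signed network

$$\dot x_i=-d_i(x_i)+\sum_{j\ne i}a_{ij}(t)\,\phi_{ij}(s_{ij}x_j-x_i)+u_i(t),\qquad i=1,\dots,n$$

Here $s_{ij}\in\{-1,1\}$, and $a_{ij}\ge0$ and $u_i$ are almost periodic. The functions $d_i,\phi_{ij}$ are $C^1$ and non-decreasing, with $\phi_{ij}(0)=0$ and $d_i(s)\to\pm\infty$ as $s\to\pm\infty$.

In row $i$ of the Jacobian, the diagonal entry plus the absolute values of the other entries equals $-d_i'(x_i)\le0$. Thus (2.2) holds for $|\cdot|_\infty$ with $p=0$. For all large $R$, the vector field points strictly into $[-R,R]^n$ on each face. By Theorem 4, every solution converges to an almost periodic solution, which is $T$-periodic when the data are $T$-periodic. No connectivity, sign balance or conservation law is assumed.

The limit need not be unique. Suppose that $d_i$ and $\phi_{ij}$ vanish on $[-1,1]$ and that $u_i(t)=\frac18\sin t$. Then every solution with $|x(0)|_\infty<1/4$ is $2\pi$-periodic, so the global conclusion cannot follow from [9] or [10] in any norm. ◁

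## 5. Proofs

Whenever (H) is assumed, we subtract from $p$ its mean value. This preserves (2.2) and makes $\rho$ periodic, with $\rho(kT)=0$ for all integers $k$. The return map is $Pz:=\varphi(T,0,z)$. We need two lemmas, of which the second is classical (see [4, 12]).

**Lemma 1:** *Let the norm have the half-space property and let $v$ be a lossless path on $(-\infty,0]$. Then there is a linear functional $\ell$ with $\ell(v(t))\ge0$ for all $t\le0$ and $\ell(v(t_1))>0$ for some $t_1\le0$.*

**Proof:** Let $V$ be the span of the values of $v$. For each integer $m\ge1$, choose a functional that is positive on $v([-m,0])$. Restrict it to $V$ and normalize it there. A subsequence converges to a non-zero functional on $V$ that is non-negative at all values of $v$. These values span $V$, so it is positive at one of them. Extend it to $\mathbb R^n$. ◁

**Lemma 2:** *Let $P$ be a nonexpansive map of a closed subset of $\mathbb R^n$ into itself. Let $\Omega$ be the set of limit points of a bounded orbit $x_k=P^kx_0$. Then $P$ maps $\Omega$ isometrically onto itself, and the forward orbit of each point of $\Omega$ is dense in $\Omega$.*

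**Proof:** Compactness and continuity give $P\Omega=\Omega$, so Fact II applies. For $z,z'\in\Omega$ we have $|P^mz-z'|\le|z-x_k|+|x_{k+m}-z'|$. The right-hand side can be made arbitrarily small by choosing first $k$ and then $m$. ◁

**Proof of Theorem 1:** After intersecting $C$ with a large ball, we may assume that $C$ is compact. The set

$$D:=\{z:\varphi(t,0,z)\in C\text{ for all }t\ge0\}$$

is compact, by continuous dependence. It contains $x(kT)$ for large $k$. By Fact I, $P:D\to D$ is nonexpansive.

Let $\Omega$ be the set of limit points of $x(kT)$, and fix $z\in\Omega$. Since $P\Omega=\Omega$, the solution $x^*(t):=\varphi(t,0,z)$ exists on $\mathbb R$ and lies in $C$. Define

$$v(t):=e^{-\rho(t)}\big(x^*(t+T)-x^*(t)\big)$$

This function satisfies (2.3) with a bounded matrix. Its norm is non-increasing, and by Lemma 2 it equals $|Pz-z|$ at all integer multiples of $T$. Hence $|v|$ is constant.

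Suppose that $Pz\ne z$. Then $v$ is a lossless path. With $\ell$ and $t_1$ given by Lemma 1, we obtain for all integers $k\ge0$:

$$\ell(x^*(t_1-kT))\le\ell(x^*(t_1))<\ell(x^*(t_1+T)) \tag{5.1}$$

Apply Fact II to $P^{-1}$ on $\Omega$. It gives $P^{-k}z\to Pz$ along a subsequence, and along this subsequence

$$x^*(t_1-kT)=\varphi(t_1,0,P^{-k}z)\to\varphi(t_1,0,Pz)=x^*(t_1+T)$$

This contradicts (5.1). Therefore $Pz=z$, and $x^*$ is $T$-periodic.

Finally, $e^{-\rho}|x-x^*|$ is non-increasing on $[\tau,+\infty)$ and tends to zero along a sequence of multiples of $T$. Since $\rho$ is bounded, $x$ converges to $x^*$. ◁

**Proof of Theorem 2:** In (a)–(c), let $v$ be a lossless path on $[\alpha,\beta]$ with matrix $A(t)$, scaled so that $|v|=1$.

*(a)* Choose a unit functional $\ell$ with $\ell(v(\beta))=1$. Let $\kappa>0$ be the smallest positive value of $1-\ell(e)$ over the vertices $e$ of the unit ball. We claim that $\mu(A)\le0$ implies

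$$\ell(Ax)\le\kappa^{-1}\|A\|\,(1-\ell(x))\quad\text{for }|x|\le1 \tag{5.2}$$

Both sides are affine in $x$, so it suffices to check a vertex $e$. If $\ell(e)<1$, the right-hand side is at least $\|A\|$. If $\ell(e)=1$, then $1+h\ell(Ae)\le\|I+hA\|$ for $h>0$, which gives $\ell(Ae)\le\mu(A)\le0$.

By (5.2), the non-negative function $\delta(t):=1-\ell(v(t))$ satisfies $\dot\delta\ge-K\delta$ almost everywhere, for some constant $K$. Thus $e^{Kt}\delta(t)$ is non-decreasing. It vanishes at $\beta$, so $\ell(v(t))=1$ on $[\alpha,\beta]$.

*(b)* By (a) and a linear change of variables, it suffices to treat $|\cdot|_q$ with $1<q<\infty$, $q\ne2$. Put $\sigma(s):=|s|^{q-1}\operatorname{sgn}(s)$. Fix a time at which (2.3) holds, and define

$$Q(x):=\sum_j\sigma(x_j)(Ax)_j=\frac1q\,\frac{d}{dh}\Big|_{h=0}|x+hAx|_q^q$$

We have $Q\le0$ on $\mathbb R^n$ because $\mu(A)\le0$. Also $Q(v)=0$ because $|v|_q$ is constant.

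Suppose that $v_i\ne0$, and let $v^s$ be the vector $v$ with $v_i$ replaced by $sv_i$. For every $s\in\mathbb R$,

$$0\ge\frac{Q(v^s)-Q(v)}{|v_i|^q}=a(|s|^q-1)+b(\sigma(s)-1)+c(s-1)$$

where

$$a=A_{ii},\qquad b=\frac1{v_i}\sum_{j\ne i}A_{ij}v_j,\qquad c=\frac{v_i}{|v_i|^q}\sum_{j\ne i}\sigma(v_j)A_{ji}$$

The right-hand side has a maximum at $s=1$, so $c=-qa-(q-1)b$. Consequently,

$$b\,\big[\sigma(s)-1-(q-1)(s-1)\big]\le-a\,\big[|s|^q-1-q(s-1)\big] \tag{5.3}$$

Since $q\ne2$, the bracket on the left tends to infinities of opposite signs as $s\to\pm\infty$. Evaluate (5.3) at two fixed points where this bracket has opposite signs. We get $|b|\le K_q|a|$, with $K_q$ depending only on $q$.

Now $\dot v_i=(a+b)v_i$. Hence $|\dot v_i|\le(1+K_q)|A_{ii}|\,|v_i|$ almost everywhere on the set where $v_i\ne0$. A coordinate that is non-zero at $\alpha$ therefore cannot reach zero on $[\alpha,\beta]$. For such a coordinate, take $\ell(x)=\operatorname{sgn}(v_i(\alpha))\,x_i$.

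*(c)* Write $N(x)=|x|$ and let $H$ be the Hessian of $N$. It is even and positive semidefinite. By assumption, $H(e)=0$ for some unit vector $e$.

Let $\Phi=\Phi(t,s)$, $t\ge s$, be the transition matrix of (2.3). By Fact I, the function $N(x)-N(\Phi x)$ is non-negative, and it vanishes at $v(s)$. Its Hessian there is positive semidefinite, so

$$H(v(s))\ge\Phi^{\top}H(v(t))\,\Phi\ge0$$

Since $\Phi$ is invertible, $H(v(s))=0$ implies $H(v(t))=0$ for all $t\ge s$.

Suppose that the arc $v([\alpha,\beta])$ lies in no open half-plane bounded by a line through the origin. Then $v(t_2)=-v(t_1)$ for some $t_1<t_2$, and $v$ passes through $e$ or $-e$ during $[t_1,t_2]$. It follows that $H(v(t_2))=0$. By evenness $H(v(t_1))=0$, and therefore $H(v(t))=0$ on all of $[t_1,t_2]$. Thus $\nabla N(v(t))$ is constant on this interval. This is impossible, because $\nabla N$ is odd and does not vanish.

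*(d)* For each integer $m\ge1$, let $F_m\subseteq\mathcal N$ consist of the norms that admit a lossless path $v$ on $[0,1]$ with the following properties: its norm is one, the entries of its matrix are bounded by $m$, and $0$ lies in the convex hull of $v([0,1])$. By rescaling and the separation theorem, the norms without the half-space property are exactly those in $\bigcup_mF_m$.

We show that $F_m$ is closed. Let $N_j\in F_m$ converge to $N$, with paths $v_j$, matrices $A_j$ and transition matrices $\Phi_j$. Along a subsequence, $A_j$ converges weak-* in $L^\infty$ to a matrix function $A$ with the same bound. By the Arzelà–Ascoli theorem we may also assume that $v_j\to v$ and $\Phi_j\to\Phi$ uniformly. Passing to the limit in the integral equations shows that $\dot v=Av$ and that $\Phi$ is the transition matrix of $A$.

In the limit, $N(v(t))=1$ and $0$ lies in the convex hull of $v([0,1])$. Moreover, $N(\Phi(t,s)x)\le N(x)$ for $t\ge s$. For almost every $s$ we have $\Phi(s+h,s)=I+hA(s)+o(h)$. Hence the logarithmic norm of $A(s)$ with respect to $N$ is non-positive, and $N\in F_m$.

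Polyhedral norms are dense in $\mathcal N$, and by (a) none of them is in $F_m$. The complement of $\bigcup_mF_m$ is therefore a dense $G_\delta$ set.

*(e)* Let $N$ and $H$ denote the norm and its Hessian, and let $e_1,e_2$ span the given subspace. Put

$$u(t):=\cos(\pi t/T)e_1+\sin(\pi t/T)e_2,\qquad v:=u/N(u),\qquad w:=\nabla N(v)$$

Both $v$ and $w$ change sign when $t$ increases by $T$. Homogeneity and the identity $N(v)=1$ give

$$w^\top v=1,\qquad w^\top\dot v=0,\qquad\dot w^\top v=0,\qquad\dot w=H(v)\dot v \tag{5.4}$$

For a constant $k>0$, define the $T$-periodic $C^1$ matrix function

$$A:=\dot v\,w^\top-v\,\dot w^\top-k\,(I-v\,w^\top)$$

By (5.4), $Av=\dot v$. It remains to choose $k$ so that $\mu(A(t))\le0$.

For $N(x)=1$ we have $\nabla N(x)^\top A(t)x=F(t,x)-kG(t,x)$, where

$$F=(\nabla N(x)^\top\dot v)(w^\top x)-(\nabla N(x)^\top v)(\dot w^\top x),\qquad G=1-(\nabla N(x)^\top v)(w^\top x)$$

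Let $d:=\min(|x-v|,|x+v|)$. As a function of $x\ne0$, $F$ is even and $C^2$. By (5.4), it vanishes at $x=v$ together with its gradient. Taylor's formula and compactness give $F\le Kd^2$ on the unit sphere, with $K$ independent of $t$.

Next, $G\ge1-|w^\top x|$ because $|\nabla N(x)^\top v|\le1$. As the unit vector $x$ tends to $v$,

$$1-w^\top x=\tfrac12(x-v)^\top H(v)(x-v)+o(|x-v|^2)$$

and the direction of $x-v$ approaches the hyperplane $w^\perp$. The kernel of $H(v)$ is spanned by $v$, so $H(v)$ is positive definite on this hyperplane. Hence $1-|w^\top x|\ge cd^2$ for small $d$, with $c>0$ independent of $t$.

There is no unit vector $x\ne v$ with $w^\top x=1$. Otherwise the whole segment from $v$ to $x$ would consist of such vectors, contrary to the local estimate. By compactness, after decreasing $c$, we have $G\ge cd^2$ on the entire unit sphere.

Take $k\ge K/c$. Then $\nabla N(x)^\top A(t)x\le0$ for all $t$ and all $x\ne0$. For each fixed $t$ this gives $\|e^{hA(t)}\|\le1$ for $h\ge0$, and hence $\mu(A(t))\le0$. ◁

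**Proof of Theorem 3:** If $x$ converges to a $T$-periodic solution, then $x(kT)$ has a limit and (2.4) follows. Conversely, assume (2.4).

By Fact I, every solution that starts in $C$ at time $0$ stays within a bounded distance of $x$, so it exists for all $t\ge0$. The map $P:C\to C$ is nonexpansive, and it is $C^1$ on a neighborhood of $C$. Let $\Omega$ be the set of limit points of $x(kT)$.

*Step 1: a fixed point at the center of $\Omega$.* We use the classical device of Chebyshev centers (compare [5, Proposition 1]). The function $R(y):=\max_{z\in\Omega}|z-y|$ is convex and coercive. Since $P\Omega=\Omega$, it satisfies $R(Py)\le R(y)$ on $C$. Its minimizers on $C$ therefore form a non-empty compact convex set that $P$ maps into itself.

Brouwer's theorem gives a minimizer $\xi$ with $P\xi=\xi$. Put $r:=R(\xi)$. The sequence $|x(kT)-\xi|$ is non-increasing, so $|z-\xi|=r$ for every $z\in\Omega$. If $r=0$, Fact I finishes the proof. We assume that $r>0$ and derive a contradiction.

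*Step 2: linearization.* Let $M:=DP(\xi)$. Let $\mathcal K$ be the closure of the convex cone $\{c(y-\xi):c\ge0,\ y\in C\}$. For $z\in\Omega$ and $k\ge0$, put $y=P^{-k}z\in\Omega$ and

$$w_k(z):=M^k(y-\xi)=\lim_{s\to0^+}\frac{P^k(\xi+s(y-\xi))-\xi}{s}\in\mathcal K$$

Nonexpansiveness gives $|z-P^k(\xi+s(y-\xi))|\le(1-s)r$ for $0<s<1$. If $\ell$ is a unit functional with $\ell(z-\xi)=r$, it follows that $r-s\,\ell(w_k(z))+o(s)\le(1-s)r$. Thus

$$\ell(w_k(z))\ge r \tag{5.5}$$

*Step 3: averaging.* Fact I, applied to the variational equation along $\varphi(t,0,\xi)$, gives $\|M\|\le1$. The eigenvalues of $M$ of modulus one are therefore semisimple, and

$$M^k=\Pi_1+\sum_\lambda\lambda^k\Pi_\lambda+E_k,\qquad E_k\to0 \tag{5.6}$$

Here the sum runs over the eigenvalues $\lambda\ne1$ of modulus one, all of which belong to $\Lambda$. The $\Pi$'s are spectral projections, with $\Pi_1=0$ if $1$ is not an eigenvalue.

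For such a $\lambda$, put $S_m(z):=\frac1m\sum_{k<m}\lambda^{-k}P^kz$. These maps have a common Lipschitz constant on $C$. By (2.4) and a shift of the index, they tend to zero at every point $x(jT)$. They therefore tend to zero uniformly on the compact closure of this orbit. For $z\in\Omega$ we get

$$\frac1m\sum_{k<m}\lambda^kP^{-k}z=\lambda^{m-1}S_m(P^{1-m}z)\to0 \tag{5.7}$$

Fix $z_0\in\Omega$, and choose $m_j\to\infty$ such that $\frac1{m_j}\sum_{k<m_j}P^{-k}z_0$ has a limit $\bar z$. The limit is unchanged if $z_0$ is replaced by any $P^iz_0$. By Lemma 2, it is then the same for every $z\in\Omega$. Combining this with (5.6) and (5.7), we obtain

$$\frac1{m_j}\sum_{k<m_j}w_k(z)\to w:=\Pi_1(\bar z-\xi)$$

The vector $w$ lies in $\mathcal K$ and does not depend on $z$. Choose $w'=c(y_0-\xi)$, with $c\ge0$ and $y_0\in C$, such that $|w'-w|<r$. By (5.5),

$$\ell(w')>0\quad\text{whenever $z\in\Omega$ and $\ell$ is a unit functional with $\ell(z-\xi)=r$} \tag{5.8}$$

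*Step 4: contradiction.* For small $s>0$ we have $\xi+sw'\in C$, so $R(\xi+sw')\ge r$. Hence there are $z_s\in\Omega$ and a unit functional $\ell_s$ with

$$\ell_s(z_s-\xi)-s\,\ell_s(w')\ge r$$

Since $\ell_s(z_s-\xi)\le r$, this forces $\ell_s(w')\le0$. Let $s\to0$ along a sequence for which $(z_s,\ell_s)$ has a limit $(z,\ell)$. Then $\ell(z-\xi)=r$ and $\ell(w')\le0$, contrary to (5.8). ◁

**Proof of Corollary 1:** Assume (i), and apply it to a linear system as in (ii), with $C=\mathbb R^n$. All solutions are bounded by Fact I. Hence the powers of the monodromy matrix converge, which gives (ii).

Assume (ii), and let $x^*$ be a $T$-periodic solution in $C$. The matrix $Df(t,x^*(t))-p(t)I$ has non-positive logarithmic norm. Since $p$ has zero mean, its multipliers are those of $x^*$. Hence $\Lambda=\varnothing$, and Theorem 3 gives (i). ◁

**Proof of Corollary 2:** Let $\omega$ be the omega limit set of a bounded solution $x$ in $C$. For large $R$, the set

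$$C':=\{y\in C:|y-z|\le R\text{ for all }z\in\omega\}$$

contains the solution. It is compact and convex. It is positively invariant by Fact I, because the flow maps $\omega$ onto itself.

Let $L$ be a Lipschitz constant of $f$ on $C'$, and choose $T>0$ with $LT<1$. If $y$ is a $T$-periodic solution in $C'$, then $\dot y$ has zero mean, so

$$\max_t|\dot y(t)|\le\max_{t,s}|\dot y(t)-\dot y(s)|\le LT\max_t|\dot y(t)|$$

Thus $y$ is an equilibrium. Its multipliers are $e^{T\nu}$, where $\nu$ runs over the eigenvalues of $Df(y)$. Hence $\Lambda=\varnothing$ for the set $C'$, and Theorem 3 applies. ◁

**Proof of Corollary 3:** We follow the proof of [9, Theorem 3]. The omega limit set of $(x,y)$ is a compact invariant subset of $\mathbb R^n\times C$, and it contains a point whose first component is $x^*(0)$. The solution through this point has the form $(x^*,\bar y)$. By Theorem 1, $\bar y$ converges to a $T$-periodic solution $y^*$ of $\dot y=g(x^*(t),y)$. The omega limit set is closed, so it contains the orbit of $(x^*,y^*)$. ◁

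**Proof of Theorem 4:** We use the standard skew-product construction (see [17]). By the Bohl–Bohr theorem, the bounded primitive $\rho$ is almost periodic. Let $Y$ be the uniform closure of the time translates of $y_0:=(f|_{\mathbb R\times C},p,\rho)$. This space is compact, and the translation flow $y\cdot t$ on it is minimal. Each $y\in Y$ has the form $(g,\dot\sigma,\sigma)$, and the maps $g$ have a common Lipschitz constant on $C$.

Let $X$ be the set of pairs $(y,z)\in Y\times C$ for which the problem $\dot x=g(t,x)$, $x(0)=z$ has a solution $\psi(t,y,z)\in C$ on all of $\mathbb R$. This solution is unique. By the Arzelà–Ascoli theorem and uniqueness, $X$ is compact and

$$(y,z)\cdot t:=(y\cdot t,\psi(t,y,z))$$

is a continuous flow on $X$. For the same reasons, the limit points of $(y_0\cdot t,x(t))$ as $t\to+\infty$ form a non-empty compact invariant subset of $X$, where $x$ is the given solution. Let $K$ be a minimal subset of it, and put $K_y:=\{z:(y,z)\in K\}$. Each $K_y$ is non-empty, because $Y$ is minimal.

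*Step 1: differences satisfy (2.3).* Let $(y,a),(y,b)\in X$, with solutions $\psi_a,\psi_b$, and put $v_{a,b}:=e^{-\sigma}(\psi_b-\psi_a)$. Choose $s_j$ with $y_0\cdot s_j\to y$. The matrices

$$A_j(t):=\int_0^1Df\big(t+s_j,(1-\lambda)\psi_a(t)+\lambda\psi_b(t)\big)d\lambda-p(t+s_j)I$$

lie in a fixed compact convex subset of $\{A:\mu(A)\le0\}$, and $A_jv_{a,b}\to\dot v_{a,b}$ uniformly. Taking a weak-* limit point of $A_j$, we see that $v_{a,b}$ satisfies (2.3) almost everywhere with a bounded matrix. In particular, $|v_{a,b}|$ is non-increasing.

*Step 2: two points of one fiber.* Let $z,z'\in K_y$. We claim that:

(A) $|v_{z,z'}|$ is constant on $(-\infty,0]$;

(B) if $\ell$ is linear and $\ell(v_{z,z'}(t))\ge0$ for all $t\le0$, then $\ell(z')=\ell(z)$.

By minimality, there are $t_j\to-\infty$ with $(y,z)\cdot t_j\to(y,z')$. By Tychonoff's theorem, the maps $\psi(t_j,y,\cdot):K_y\to C$ have a cluster point $\Gamma$ in the topology of pointwise convergence. It satisfies $\Gamma(K_y)\subseteq K_y$ and $\Gamma z=z'$.

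For each pair $a,b\in K_y$, there is a subsequence along which both $\psi(t_j,y,a)\to\Gamma a$ and $\psi(t_j,y,b)\to\Gamma b$. Also $\sigma(\cdot+t_j)\to\sigma$. Along this subsequence, continuity of the flow gives

$$v_{a,b}(t+t_j)\to v_{\Gamma a,\Gamma b}(t)\quad\text{for every }t \tag{5.9}$$

Taking $t=0$ and using Step 1, we get

$$|\Gamma b-\Gamma a|=e^{\sigma(0)}\lim_{t\to-\infty}|v_{a,b}(t)|\ge e^{\sigma(0)}|v_{a,b}(0)|=|b-a|$$

By Fact II, $\Gamma$ is an isometry. Equality therefore holds above, which proves (A).

By (5.9), the property "$\ell(v_{a,b}(t))\ge0$ for all $t\le0$" passes from $(a,b)$ to $(\Gamma a,\Gamma b)$. Under the hypothesis of (B), it thus holds for every pair $(\Gamma^kz,\Gamma^{k+1}z)$. Hence $\ell(\Gamma^kz)$ is non-decreasing in $k$. Since $z$ is a limit point of $\Gamma^kz$, this sequence is constant, which proves (B).

*Step 3: convergence.* Suppose that $K_y$ contains two distinct points $z,z'$. By (A), $v_{z,z'}$ is a lossless path on $(-\infty,0]$. Take $\ell$ and $t_1$ from Lemma 1. Then the points $\psi(t_1,y,z)$ and $\psi(t_1,y,z')$ of $K_{y\cdot t_1}$ violate (B).

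Hence the compact set $K$ is the graph of a map $\zeta:Y\to C$, which is therefore continuous. The function $x^*(t):=\zeta(y_0\cdot t)$ is an almost periodic solution of (2.1).

By the choice of $K$, there are $s_j\to+\infty$ with $(y_0\cdot s_j,x(s_j))\to(y_0,\zeta(y_0))$. Then $|x(s_j)-x^*(s_j)|\to0$. Fact I and the boundedness of $\rho$ show that $x$ converges to $x^*$.

*Step 4: frequencies.* Let $f(\cdot+s_j,\cdot)\to f$ uniformly on $\mathbb R\times C$. The translates of $x^*$ are relatively compact for uniform convergence. It therefore suffices to show that every limit point $\tilde x$ of $x^*(\cdot+s_j)$ equals $x^*$.

The function $\tilde x$ is an almost periodic solution of (2.1) in $C$, with the same mean value as $x^*$. The norm of $v:=e^{-\rho}(\tilde x-x^*)$ is monotone and almost periodic, hence constant. If $v\ne0$, Lemma 1 gives $\ell$ such that $\ell(\tilde x-x^*)$ is non-negative on $(-\infty,0]$ and not identically zero. Such an almost periodic function has positive mean value, a contradiction. Thus $\tilde x=x^*$. ◁

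## 6. Conclusions and Future Work

When the average contraction rate on a closed convex set is allowed to vanish, entrainment of the bounded solutions in that set depends on the geometry of the norm. It holds for polyhedral norms, for weighted $q$-norms with $q\ne2$, and for generic norms. It fails for positively curved $C^3$ norms in dimension at least two. On positively invariant sets, the question reduces for every norm to Floquet multipliers of linear systems.

Two questions remain open here. The half-space property has been shown to be necessary only within the two classes of norms classified in Section 2, and we do not know whether condition (ii) of Corollary 1 suffices without invariance. Also, the proofs rely on compactness and give no estimate for the decay of $|x(t+T)-x(t)|$.

## References

[1] M. Akian, S. Gaubert and R. Nussbaum, "Uniqueness of the Fixed Point of Nonexpansive Semidifferentiable Maps", *Transactions of the AMS*, 368, 2016; arXiv:1201.1536.

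[2] S. Coogan, "A Contractive Approach to Separable Lyapunov Functions for Monotone Systems", *Automatica*, 106, 2019; arXiv:1704.04218.

[3] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*, Heath, 1965.

[4] C. M. Dafermos and M. Slemrod, "Asymptotic Behavior of Nonlinear Contraction Semigroups", *Journal of Functional Analysis*, 13, 1973.

[5] A. Duvall and E. D. Sontag, "A Remark on Omega Limit Sets for Non-Expansive Dynamics", arXiv:2404.02352.

[6] A. M. Fink, *Almost Periodic Differential Equations*, Springer, 1974.

[7] H. Freudenthal and W. Hurewicz, "Dehnungen, Verkürzungen, Isometrien", *Fundamenta Mathematicae*, 26, 1936.

[8] S. Jafarpour, P. Cisneros-Velarde and F. Bullo, "Weak and Semi-Contraction for Network Systems and Diffusively Coupled Oscillators", *IEEE Transactions on Automatic Control*, 67, 2022.

[9] I. Karafyllis and M. Krstic, "On the Existence of Periodic Solutions with Applications to Extremum-Seeking", arXiv:2602.13615.

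[10] I. Karafyllis and M. Krstic, "On the Existence of Almost Periodic Solutions with Applications to Global Entrainment", arXiv:2607.10838.

[11] B. Lemmens and O. van Gaans, "Dynamics of Non-Expansive Maps on Strictly Convex Banach Spaces", *Israel Journal of Mathematics*, 171, 2009.

[12] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, 2012.

[13] M. Margaliot, E. D. Sontag and T. Tuller, "Contraction After Small Transients", *Automatica*, 67, 2016.

[14] J. L. Massera, "The Existence of Periodic Solutions of Systems of Differential Equations", *Duke Mathematical Journal*, 17, 1950.

[15] F. Nakajima, "Periodic Time Dependent Gross-Substitute Systems", *SIAM Journal on Applied Mathematics*, 36, 1979.

[16] G. Russo, M. di Bernardo and E. D. Sontag, "Global Entrainment of Transcriptional Systems to Periodic Inputs", *PLoS Computational Biology*, 6, 2010.

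[17] R. J. Sacker and G. R. Sell, *Lifting Properties in Skew-Product Flows with Applications to Differential Equations*, Memoirs of the AMS, 190, 1977.

[18] G. R. Sell and F. Nakajima, "Almost Periodic Gross-Substitute Dynamical Systems", *Tôhoku Mathematical Journal*, 32, 1980.
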